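**BLIND IDENTIFICATION OF CONVOLUTIVE MIXTURES UP TO THE MEMORY OF THE SOURCES: A NONLINEAR PREDICTION APPROACH**

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the sources of a convolutive mixture are not i.i.d., contrast methods return each of them up to an unknown filter. In this paper, we ask how much of this indeterminacy is unavoidable. We consider finite variance sources which satisfy mild weak dependence conditions, whose best nonlinear predictor $n$ steps ahead decays at an exponential rate $\lambda$ or faster, and whose non Gaussian part has no "hidden zero" of modulus in $(\lambda,1]$. The mixture has full column rank. Either it is noiseless with white sources, or it is bounded and boundedly left invertible, the assumptions hold in both time directions, and unknown Gaussian noise is allowed. Within either class, the mixing filter is determined up to a factor which is analytic and invertible in $\lambda<|z|<1/\lambda$. This annulus is optimal. If the sources are independent, have no hidden zero, and become unpredictable after finitely many steps, only a permutation, gains and delays remain, as for i.i.d. sources.

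## 1. INTRODUCTION

Blind source separation aims at recovering unobserved signals from their mixtures. In the convolutive model, $M$ real sources $s(n)=[s_1(n),\dots,s_M(n)]^T$ pass through an unknown $N\times M$ filter $H(z)=\sum_{k\in\mathbb Z}H(k)z^{-k}$, $N\ge M$, and one observes

$$y(n)=[H(z)]s(n)+g(n),\tag{1}$$

where $g$ is a centered Gaussian noise, possibly zero, independent of $s$.

The classical theory concerns non Gaussian i.i.d. sources. The filter is then identifiable up to a permutation, gains and delays [2, 3, 5], and in the scalar noiseless case a finite variance is enough [4].

Simon, Loubaton, Vignat, Jutten and d'Urso [1] pointed out that many signals, such as coded data, are white without being i.i.d. They proved that deflation with a contrast function still separates such sources, provided the contrast attains its maximum on each of them. What is extracted, however, is a filtered version of a source. The same indeterminacy remains in later work on temporally dependent sources [6, 7]. Whitening the output only reduces it to an arbitrary all-pass filter, so the channel is not equalized.

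The residual filter can be removed in special situations. Finite alphabets are exploited in [8, 9]. For ARMA models with i.i.d. inputs, and under cumulant conditions, a wrong choice of phase makes the residuals nonlinearly predictable [10, 11]. Velasco uses the martingale difference property to estimate scalar ARMA models [12], and independence up to order three or four to identify vector ARMA models [13].

Our purpose is to treat general nonlinear sources and general two-sided filters. We attach to a source a *memory radius*, which accounts for the decay of its best predictor and for linear factors hidden in its non Gaussian part. Under assumption (A) or (B) of Theorem 1, the residual filter decays at least at the exponential rate given by the memory radii. For independent sources with a finite prediction horizon and no hidden zero, it is trivial. This covers white coded streams, bounded white outputs of nonlinear devices with finite memory, and mixing non Gaussian stochastic volatility signals.

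The decay rate is imposed on conditional means only. Stationarity is not required, and no moment beyond the second is used, so higher order spectra need not exist. Our tool is the derivative of the characteristic function, which was used for source separation in [14].

This paper is organized in four further parts. Section 2 defines the memory radius and computes it on examples. Section 3 bounds the residual filter. Section 4 removes it for finite horizons and derives a contrast function. Section 5 shows that these results are sharp.

## 2. MEMORY OF A SOURCE: DEFINITIONS AND EXAMPLES

We write $|\cdot|$ for Euclidean, Frobenius and $\ell^2$ norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random vector. Filters have real coefficients, and the adjoint $F^*$ has coefficients $F(-k)^T$. The operators $P_n$ and $Q_n$ keep the terms of a sequence with indices $\le n$ and $>n$ respectively. We put $\check s(n)=s(-n)$ and $\mathrm{Cov}(A,Y)=E[AY]-E[A]E[Y]$. A source is *white* if $E[s(n)s(m)^T]=\delta(n-m)I$.

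For a centered $M$-variate sequence $s$, not necessarily stationary, put

$$\gamma_s(n)=\sup_k\big\|E[s(k+n)\mid s(j),\,j\le k]\big\|_2\quad(n\ge0),$$

$$X(t)=\sum_n t(n)^Ts(n),\qquad \varphi(t)=Ee^{iX(t)}.$$

**Definition 1.** *The source $s$ is admissible if:*

- *(i) the variables $|s(n)|^2$ are uniformly integrable, and the prediction rate $\rho(s)=\limsup\gamma_s(n)^{1/n}$ is less than 1;*
- *(ii) $\mathrm{Cov}(s(n)s(n+l)^T,Y)\to0$ as $n\to+\infty$, for every $l$ and every bounded function $Y$ of $s$;*
- *(iii) $\sum_n|E[s(n)e^{iX(t)}]|<\infty$ for every finitely supported $t$.*

*It has horizon at most $q$ if $\gamma_s(n)=0$ for $n>q$.*

Item (ii) holds for finitely dependent sources, and for stationary sources which are mixing in the sense of ergodic theory. Item (iii) is automatic when both $s$ and $\check s$ satisfy (i).

Since $|E[s(k)s(l)^T]|\le\gamma_s(0)\gamma_s(|k-l|)$, the map $X$ is bounded from $\ell^2$ to $L^2$. For $t\in\ell^2$, define

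$$\chi_s(t)=e^{E[X(t)^2]/2}\varphi(t),\qquad D_s(t)(n)=E[s(n)e^{iX(t)}]-iE[s(n)X(t)]\,\varphi(t).\tag{2}$$

Then

$$\nabla\chi_s(t)=i\,e^{E[X(t)^2]/2}\,D_s(t).\tag{3}$$

The function $\chi$ is multiplicative over independent sums, and $\chi_s\equiv1$ exactly when $s$ is Gaussian. The sequence $D_s(t)$ is the defect in Stein's Gaussian integration by parts formula [15]. By (2), $D_s$ is Lipschitz on bounded subsets of $\ell^2$.

**Definition 2.** *Let $s$ be admissible. A number $\zeta$ with $\rho(s)<|\zeta|\le1$ is a hidden zero of $s$ if the vectors $\sum_nD_s(t)(n)\zeta^{-n}$, with $t$ finitely supported, do not span $\mathbb C^M$. The memory radius $m(s)$ is the supremum of $\rho(s)$ and of the moduli of the hidden zeros.*

To explain the name, let $s=[p(z)]s_0+g$ be scalar, with $p$ an FIR filter, $s_0$ finitely dependent and $g$ an independent Gaussian sequence. Then $D_s(t)$ is proportional to $pD_{s_0}(p^*t)$, so the zeros of $p$ in the above region are hidden zeros. No method can tell whether $p$ belongs to the source or to the channel.

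We now give scalar examples. Taking $t=\tau\delta_0$ shows that a hidden zero satisfies, for all real $\tau$,

$$\sum_n\zeta^{-n}E[s(n)e^{i\tau s(0)}]=i\tau S(\zeta)\,Ee^{i\tau s(0)},\qquad S(\zeta)=\sum_n\zeta^{-n}E[s(n)s(0)].\tag{4}$$

Each argument below also applies to $\check s$.

**Coded data and bounded devices.** Let $s$ be bounded, white and finitely dependent. An example is a white output of a block or feedforward convolutional encoder fed with i.i.d. data. The sum in (4) is finite and $S=1$, so (4) extends to real values $x$ of $i\tau$. Its left side is then $O(Ee^{xs(0)})$, while its right side is $xEe^{xs(0)}$. This is impossible for large $x$. Thus $m(s)=0$, and the horizon is finite.

**Finite state sources.** Let $s$ be a white function of a stationary, irreducible and aperiodic finite Markov chain. The left side of (4) is bounded in $\tau$. The right side is not, because $Ee^{i\tau s(0)}$ is almost periodic. Hence $m(s)=\rho(s)$, which is at most the second largest modulus of an eigenvalue of the transition matrix.

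**The exponential device.** Let $s(n)=e^{x(n)}-1$, where $x$ is a nonconstant Gaussian finite moving average with covariance $c$, normalized so that $Ee^{x(n)}=1$. This is a real Gaussian analogue of the second source simulated in [1]. Multiplying (4) by $e^{i\tau}$ and differentiating $k$ times at 0 gives

$$\sum_n\zeta^{-n}(e^{kc(n)}-1)=kS(\zeta)e^{-(k-1)c(0)}.$$

The sum is finite and $c(n)<c(0)$ for $n\ne0$, so this fails for large $k$. Again $m(s)=0$, and the horizon is finite.

**Conditionally centered sources.** Let $s$ be stationary, mixing, non Gaussian and of finite variance, with $E[s(n)\mid s(k),k\ne n]=0$. This includes i.i.d. sources, and sources with independent fair signs and dependent amplitudes. The horizon is 0, and $D_s(t)$ vanishes outside the support of $t$.

Suppose that $\zeta$ is a hidden zero. So is $\bar\zeta$, because $D_s(-t)=\overline{D_s(t)}$. On the sequences supported in an interval $I$, the function $\chi_s$ is therefore constant along $u_I=(\mathrm{Re}\,\zeta^{-n})_{n\in I}$. Since $\delta_0=u_{[-L,0]}-u_{[-L,-1]}$, we get $\chi_s(t+\tau\delta_0)=\chi_s(t)$ for $t$ supported in $[-L,-1]$. By stationarity and induction $\chi_s\equiv1$, a contradiction. Thus $m(s)=0$.

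## 3. APPLICATION TO THE IDENTIFICATION OF THE MIXING FILTER

We compare two models of the form (1), with $M$ sources each, which produce the same observations:

$$[H(z)]s+g\quad\text{and}\quad[H'(z)]r+g'\quad\text{have the same law.}\tag{5}$$

**Theorem 1.** *Let $0\le\lambda<1$. Assume (5) and one of the following:*

- *(A) $H$ and $H'$ are bounded on the unit circle and have bounded left inverses there; $s,r,\check s,\check r$ are admissible, with memory radii at most $\lambda$.*
- *(B) $g=g'=0$; $H$ and $H'$ are square summable and have rank $M$ almost everywhere; $s$ and $r$ are white and admissible, with memory radii at most $\lambda$.*

*Then $H=H'F$, where the $M\times M$ filter $F$ and its inverse are analytic in $\lambda<|z|<1/\lambda$. If moreover $s$ has independent components, and so has $r$, then $F$ is the product of a permutation matrix and a diagonal filter.*

For $\lambda=0$ the annulus is $\mathbb C\setminus\{0\}$. For rational channels, the theorem says that all poles and zeros in the annulus are identifiable.

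**Proof.** We first give three lemmas. The first says that a small perturbation in the remote future acts, to first order, only through the covariance, as it would for a Gaussian signal.

**Lemma 1.** *Let $r$ be admissible, $u\in\ell^2$, and $\Gamma(j)=\sum_{k>j}\gamma_r(k)$. There are numbers $\eta_n$, tending to 0 as $n\to+\infty$, such that*

$$|Q_n[D_r(u)-D_r(P_nu)]|\le\eta_n|Q_nu|.\tag{6}$$

*Moreover, for all $n$ and all $j\ge0$, with $C$ depending only on $r$,*

$$|Q_{n+j}D_r(P_nu)|\le C\sum_{l\ge0}\Gamma(j+l)\,|u(n-l)|.\tag{7}$$

*Proof of Lemma 1.* Here $X,\varphi,\gamma$ refer to $r$, and $\mathcal F_k=\sigma(r(j),j\le k)$.

We claim that the variables $X(h)^2$, $|h|\le1$, are uniformly integrable. Following Gordin [16], put

$$d_l(k)=E[r(k+l)\mid\mathcal F_k]-E[r(k+l)\mid\mathcal F_{k-1}].$$

Then $X(h)=\sum_{l\ge0}\sum_kh(k+l)^Td_l(k)$. The $l$-th inner sum is a sum of martingale differences, of norm at most $\gamma(l)$, so large values of $l$ contribute little. For the other values, truncate $d_l(k)$ at a high level and recenter it given $\mathcal F_{k-1}$. By (i), the error is small in $L^2$, uniformly in $h$. By Azuma's inequality, the truncated sums are uniformly subgaussian. This proves the claim.

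Let $h$ be a real unit sequence supported in $(n,\infty)$, and put $p=P_nu$, $v=Q_nu$. By (2),

$$\begin{aligned}\langle D_r(u)-D_r(p),h\rangle={}&i\,\mathrm{Cov}\big(X(h)X(v),e^{iX(u)}\big)\\&+E\big[X(h)e^{iX(u)}\big(1-e^{-iX(v)}-iX(v)\big)\big]\\&-iE[X(h)X(p)]\big(\varphi(u)-\varphi(p)\big).\end{aligned}$$

We show that each term is $o(|v|)$, uniformly in $h$.

The second term is at most $C|v|\,\|X(h)\min(2,|X(v)|)\|_2$. The last factor tends to 0 by the claim, since $|v|\to0$.

In the third term, $|\varphi(u)-\varphi(p)|\le C|v|$. Also $|E[X(h)X(p)]|\le|Q_n\Sigma P_nu|\to0$, where $\Sigma$ is the bounded covariance operator of $r$.

In the first term, the claim allows us to replace $e^{iX(u)}$ by $Y=e^{iX(P_Lu)}$. The error is at most $\epsilon_L|v|$, with $\epsilon_L\to0$ as $L\to\infty$. For $k,l\ge L$,

$$|\mathrm{Cov}(r(k)r(l)^T,Y)|\le2\gamma(0)\gamma(|k-l|).$$

By (ii), each diagonal of this block matrix tends to 0. As $\gamma$ is summable, the operator norm of its restriction to $k,l>n$ tends to 0. This proves (6).

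For (7), let $h$ be a unit sequence supported in $(n+j,\infty)$. Then $\|E[X(h)\mid\mathcal F_{n-l}]\|_2\le\Gamma(j+l)$. Write

$$e^{iX(p)}-1=\sum_{k\le n}\big(e^{iX(P_ku)}-e^{iX(P_{k-1}u)}\big),\qquad X(p)=\sum_{k\le n}u(k)^Tr(k).$$

In both sums the $k$-th term is $\mathcal F_k$-measurable and has norm at most $\gamma(0)|u(k)|$. Substitution in (2) gives (7). ■

For $0<\sigma<1$, put $w(n)=\sigma^{-\max(n,0)}$. The complex sequences with $\|a\|_\sigma=\sum w(n)|a(n)|<\infty$ form a Banach algebra $\mathcal A_\sigma$ under convolution. It is generated by $\delta_1$ and $\delta_{-1}$, and its characters are $a\mapsto\sum a(n)\zeta^{-n}$ for $\sigma\le|\zeta|\le1$.

We use Gelfand's form of Wiener's lemma [17]: in a commutative unital Banach algebra, a family which is not contained in the kernel of any character generates the unit ideal.

**Lemma 2.** *If $m(s)<\sigma<1$, each coordinate impulse $\delta_0e_i$ is a finite sum $\sum_la_l*D_s(t_l)$, with $a_l\in\mathcal A_\sigma$ and $t_l$ finitely supported.*

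*Proof of Lemma 2.* By (i) and (iii), the entries of $D_s(t)$ belong to $\mathcal A_\sigma$. There is no hidden zero with $\sigma\le|\zeta|\le1$, so no character kills all the determinants $\det[D_s(t_1),\dots,D_s(t_M)]$. They therefore generate the unit ideal, and Cramer's rule gives the result. ■

To prove decay without assuming any, we use truncated weights, as in Agmon's method [18]. For $K\ge1$ and any square summable sequence or filter $x$, put

$$[x]_K=\sup_n\ \min(w(n),K)\,|Q_nx|<\infty.$$

Since $\min(w(n),K)\le w(k)\min(w(n-k),K)$, we have

$$[a*x]_K\le\|a\|_\sigma[x]_K.\tag{8}$$

**Lemma 3.** *Let $s,r$ be admissible, with $\max(m(s),\rho(r))<\sigma<1$. Let $F$ be a bounded filter with bounded inverse $G$, and assume that*

$$\chi_r(u)=\chi_s(F^*u)\quad\text{for all }u\in\ell^2.\tag{9}$$

*For every $\epsilon>0$ there is $C_\epsilon$, independent of $K$, such that*

$$[F]_K\le\epsilon\,[G^*]_K+C_\epsilon.\tag{10}$$

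*Proof of Lemma 3.* Differentiating (9) at $u=G^*t$ gives

$$FD_s(t)=c(t)\,D_r(G^*t),\qquad c(t)>0.\tag{11}$$

Fix $u\in\ell^2$. By Lemma 1 and the bound $|u(k)|\le|Q_{k-1}u|$,

$$\min(w(n+j),K)\,|Q_{n+j}D_r(u)|\le\Big(\sigma^{-j}\eta_n+C\sum_{l\ge j}\Gamma(l)\sigma^{-l-1}\Big)[u]_K.$$

The series converges because $\rho(r)<\sigma$. Given $\epsilon'>0$, choose $j$, and then $n_0$, so that the parenthesis is at most $\epsilon'$ for $n\ge n_0$. For $n<n_0$, the left side is at most $w(n_0+j)|D_r(u)|$. Hence, for all $K$,

$$[D_r(u)]_K\le\epsilon'[u]_K+C(u,\epsilon').$$

By Lemma 2 and (11), each column of $F$ is a fixed finite sum $\sum_lc(t_l)\,a_l*D_r(G^*t_l)$. By (8), $[G^*t_l]_K\le C[G^*]_K$. Using (8) once more and taking $\epsilon'$ small proves (10). ■

We now prove Theorem 1.

*Reduction to (9).* The Gaussian noises do not affect $\chi$. Thus (5) gives, for finitely supported $t$,

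$$\chi_s(H^*t)=\chi_r(H'^*t).\tag{12}$$

In case (B), $HH^*=H'H'^*$ almost everywhere. Hence $H=H'F$ with $F$ unitary almost everywhere. The sequences $H'^*t$ are dense in $\ell^2$ because $H'$ has rank $M$, and (9) follows.

In case (A), (12) extends to all $t\in\ell^2$. Let $H^+,H'^+$ be bounded left inverses, and put $F=H'^+H$, $G=H^+H'$. Differentiating (12) at $t=(H^+)^*u$ gives

$$H\nabla\chi_s(u)=H'\nabla\chi_r(G^*u).$$

Applying $I-H'H'^+$ yields $(H-H'F)D_s(u)=0$. By Lemma 2, $H=H'F$. Symmetrically $H'=HG$, so $G=F^{-1}$. As $H'^*$ is onto, (9) holds.

*Decay.* Fix $\sigma\in(\lambda,1)$. In case (B) we have $G^*=F$, so (10) with $\epsilon=1/2$ bounds $[F]_K$ independently of $K$.

In case (A), apply Lemma 3 also to the pair $(\check r,\check s)$. The roles of $F$ and $G$ are then played by the time reversals of $G$ and $F$. Transposition does not change our norms, so

$$[G^*]_K\le\epsilon[F]_K+C'_\epsilon.$$

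Together with (10), this bounds both quantities independently of $K$.

In either case, letting $K\to\infty$ gives $|F(k)|+|G(-k)|=O(\sigma^k)$ as $k\to+\infty$. Exchanging $s$ and $r$ gives the same bound for $|G(k)|+|F(-k)|$. Since $\sigma>\lambda$ is arbitrary, $F$ and $G$ are analytic in the annulus.

*Separation.* Assume that the components are independent. Near 0, $\log\chi_s$ is a sum of functions $\psi_k=\log\chi_{s_k}$ of the separate components, each with zero gradient and Hessian at 0. The same holds for $\log\chi_r$.

Let $v$ be small and carried by component $k$. Differentiate the logarithm of (9) at $u=G^*v$, along a direction $h$ in component $i$ and a direction $h'$ in component $j\ne i$. We obtain

$$\psi_k''(v_k)\,[F_{ik}^*h,\;F_{jk}^*h']=0.$$

If $F_{ik}$ and $F_{jk}$ were both nonzero, their adjoints would have dense ranges, by analyticity. Then $\psi_k$ would vanish near 0, and $s_k$ would be Gaussian. The $k$-th entry of $D_s$ would be zero, so that $m(s)=1$, a contradiction.

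Each column of $F$ thus has at most one nonzero entry. Since $F$ is invertible, the theorem follows. ■

## 4. PROPERTIES OF SOURCES WITH A FINITE HORIZON

When $\lambda=0$, Theorem 1 still allows filters such as $\exp(z-z^{-1})$. We now show that a finite horizon excludes them.

**Theorem 2.** *Assume (5), and (A) or (B) with $\lambda=0$. Suppose that $s$ and $r$ each have independent components and a finite horizon. In case (A), suppose that $\check s$ and $\check r$ also have finite horizons. Then*

$$H(z)=H'(z)\,\Pi\,\mathrm{diag}(c_1z^{-d_1},\dots,c_Mz^{-d_M})$$

*for a permutation matrix $\Pi$, nonzero real numbers $c_k$ and integers $d_k$.*

**Proof.** By Theorem 1, identity (9) splits into scalar identities. Each component inherits admissibility and a finite horizon. It also has no hidden zero, because the $k$-th entry of $D_s(t)$ is a multiple of $D_{s_k}(t_k)$. We may thus take $M=1$, with $F$ and $G=1/F$ analytic in $\mathbb C\setminus\{0\}$.

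Let $\mathrm{top}(x)$ be the largest index at which $x$ is nonzero. Define

$$\nu(s)=\max\{\mathrm{top}(D_s(t))-\mathrm{top}(t)\},$$

the maximum being over finitely supported $t$ with $D_s(t)\ne0$. This integer is at most the horizon. It is also nonnegative. Otherwise, by (3), deleting the last term of $t$ would never change $\chi_s(t)$, and $s$ would be Gaussian.

By continuity, $Q_{n+\nu(r)}D_r(P_nu)=0$ for every $u\in\ell^2$. Hence (6) gives

$$|Q_{n+\nu(r)}D_r(u)|\le\eta_n|Q_nu|.\tag{13}$$

Let $\mathcal A_0$ be the convolution algebra of summable sequences supported in $n\le0$. Its characters are $a\mapsto\sum a(n)\zeta^{-n}$ for $|\zeta|\le1$, where $\zeta=0$ gives $a(0)$. It contains the shifted sequences

$$W_t(n)=D_s(t)\big(n+\mathrm{top}(t)+\nu(s)\big).$$

No character kills all of them. For $\zeta\ne0$, this is the absence of hidden zeros. For $\zeta=0$, it is the definition of $\nu(s)$. Therefore $\delta_0$ is a finite sum $\sum_la_l*W_{t_l}$ with $a_l\in\mathcal A_0$.

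For $a\in\mathcal A_0$ we have $|Q_n(a*x)|\le|Q_nx|\sum_k|a(k)|$. Similarly, $|Q_{n+\mathrm{top}(t)}G^*t|\le C(t)|Q_nG^*|$. Convolving the decomposition of $\delta_0$ with $F$ and using (11) and (13), we find

$$|Q_nF|\le C\sum_l\big|Q_{n+\mathrm{top}(t_l)+\nu(s)}D_r(G^*t_l)\big|\le\epsilon_n|Q_{n+d}G^*|,\tag{14}$$

where $d=\nu(s)-\nu(r)$ and $\epsilon_n\to0$.

In case (B), exchange $s$ and $r$ if necessary so that $d\ge0$. Since $G^*=F$, inequality (14) forces $Q_nF=Q_nG^*=0$ for large $n$.

In case (A), the same argument for the pair $(\check r,\check s)$ gives

$$|Q_nG^*|\le\epsilon'_n|Q_{n+d'}F|,\qquad d'=\nu(\check r)-\nu(\check s),\quad\epsilon_n'\to0.$$

Exchanging $s$ and $r$ changes the sign of $d+d'$, so we may assume $d+d'\ge0$. Then $|Q_nF|\le\epsilon_n\epsilon'_{n+d}|Q_nF|$. Again $Q_nF=Q_nG^*=0$ for large $n$.

In both cases, $F$ has at worst a pole at 0, and $1/F$ has at worst a pole at infinity. So $F$ is rational. Having no zero or pole in $\mathbb C\setminus\{0\}$, it is a monomial. ■

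Theorem 2 makes assumptions on both $s$ and $r$. A blind procedure needs a criterion whose validity depends on the true source only. For a stationary scalar signal $r$, put

$$\begin{aligned}\Xi_q(r)={}&\sum_{k\ge0}2^{-k}\big|E[r(0)r(k)]-\delta(k)\big|^2\\&+\sum_{\varepsilon=\pm1}\int\Big|E\Big[r(\varepsilon(q+1))\exp\Big(i\sum_{k\ge0}\tau_k\,r(-\varepsilon k)\Big)\Big]\Big|^2d\mu(\tau),\end{aligned}$$

where, under $\mu$, the $\tau_k$ are independent with laws $\mathcal N(0,4^{-k})$. Related criteria are used for ARMA models in [12].

**Theorem 3.** *Let $s$ be scalar, stationary, mixing and white. Assume that $s$ and $\check s$ have horizon at most $q$ and no hidden zero. Let $r=[F(z)]s$, where $F$ is any square summable filter. Then $\Xi_q(r)=0$ if and only if $F(z)=\pm z^{-d}$ for some integer $d$.*

**Proof.** The integrands are continuous on $\ell^1$, where $\mu$ has full support. Thus $\Xi_q(r)=0$ exactly when $r$ is white and $r,\check r$ have horizon at most $q$. This gives the "if" part.

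Conversely, let $\Xi_q(r)=0$. Then $F$ is all-pass and (9) holds. The signal $r$ inherits mixing from $s$, so $r$ and $\check r$ are admissible. Lemma 3 does not restrict the hidden zeros of $r$. Applied to $(s,r)$ and to $(\check s,\check r)$, it shows that $F(k)$ decays faster than any exponential in both directions. Since $F(z)F(1/z)=1$, the function $F$ has no zero in $\mathbb C\setminus\{0\}$.

Suppose that $\zeta$ is a hidden zero of $r$. Take a finitely supported $t$, put $u=G^*t=Ft$, and let $u_L$ be the restriction of $u$ to $[-L,L]$. We have $Q_{n+q}D_r(P_nu_L)=0$, and $D_r$ is Lipschitz on bounded sets. Hence

$$|Q_{n+q}D_r(u_L)|\le C|Q_nu|$$

uniformly in $L$. The time-reversed bound holds as well.

By dominated convergence, the $z$-transform of $D_r(u)$ vanishes at $\zeta$, like those of the $D_r(u_L)$. By (11), so does that of $D_s(t)$. Thus $\zeta$ is a hidden zero of $s$, a contradiction.

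Hence $m(r)=0$, and case (B) of Theorem 2 applies with $H=F$ and $H'=1$. ■

This completes the deflation procedure of [1] for such sources. If deflation returns $[f(z)]s_k$ with $f\ne0$ almost everywhere, the global minimizers of $\Xi_q$ among the finite variance filtered versions of this signal are exactly the signals $\pm s_k(n-d)$.

## 5. SHARPNESS AND COUNTEREXAMPLES

In this section, we show that the annulus, the hidden zeros and the finite horizon are all needed. We take $M=N=1$.

**The annulus is optimal for every $\lambda\in(0,1)$.** Let $x$ be the stationary symmetric Markov chain on $\{-1,1\}$ with $E[x(1)\mid x(0)]=\lambda x(0)$. Put

$$s(n)=\frac{x(n)-\lambda x(n-1)}{\sqrt{1-\lambda^2}},\qquad r(n)=\frac{x(n-1)-\lambda x(n)}{\sqrt{1-\lambda^2}}.$$

Both are white finite state sources, so they have no hidden zero. Since $x$ is reversible, their prediction rates are at most $\lambda$ in both time directions. We have $r=[F(z)]s$ with

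$$F(z)=\frac{z^{-1}-\lambda}{1-\lambda z^{-1}}.$$

Assumptions (A) and (B) both hold with $H=F$ and $H'=1$. Yet $F$ has a pole at $\lambda$ and a zero at $1/\lambda$.

**Every hidden zero inside the unit disc creates an ambiguity.** Let $s$ be white and admissible, with a hidden zero $\zeta$, $|\zeta|<1$. Let $F$ be the real causal all-pass filter of least degree with a pole at $\zeta$. Then $F(k)=\mathrm{Re}(c\zeta^k)$ for $k\ge1$ and some constant $c$, and $F(1/\zeta)=0$. We claim that the white signal $r=[F(z)]s$ has a prediction rate and a horizon no larger than those of $s$.

The series

$$Z=\sum_n\zeta^{-n}E[s(n)\mid s(j),j\le0]$$

converges in $L^2$. By Definition 2 and continuity, every $t\in\ell^2$ supported in $n\le0$ satisfies

$$E[Ze^{iX(t)}]=i\varphi(t)\sum_nt(n)\zeta^{-n}.$$

If $X(t)$ is a combination of the $r(j)$, $j\le0$, the last sum vanishes because $F(1/\zeta)=0$. Thus $E[Z\mid r(j),j\le0]=0$. Now

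$$r(n)=F(0)s(n)+\mathrm{Re}\Big(c\sum_{k<n}\zeta^{n-k}s(k)\Big),$$

where $F(0)$ is the coefficient of lag zero. Conditionally on the past of $r$, the sum over $k<n$ may therefore be replaced by minus the sum over $k\ge n$. The same holds for every time origin, so

$$\gamma_r(n)\le C\sum_{k\ge n}|\zeta|^{n-k}\gamma_s(k).$$

This proves the claim.

**A zero memory radius cannot replace a finite horizon.** Let $s=(\xi+b)/\sqrt2$, where $\xi$ is a sequence of i.i.d. fair signs and $b$ is an independent standard Gaussian white noise. Let $F(z)=\exp(z-z^{-1})$, which is all-pass, and let $r=[F(z)]s$. Given $\xi$, the signal $\sqrt2\,r$ is a standard Gaussian white noise shifted by $[F(z)]\xi$.

At times $\le0$, delete from this shift the terms $\xi(k)$ with $k>n/2$. At time $n$, delete those with $k\le n/2$. The modified $r(n)$ is independent of the modified past. The deleted sequence has $\ell^2$ norm at most a deterministic $\epsilon_n$, which decays faster than any exponential. The joint law therefore changes by $O(\epsilon_n)$ in total variation.

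Davydov's inequality [19] states that $|\mathrm{Cov}(A,Y)|\le C\alpha^{1/4}\|A\|_4\|Y\|_2$, where $\alpha$ is the strong mixing coefficient between $A$ and $Y$. It gives $\gamma_r(n)=O(\epsilon_n^{1/4})$. The same bound holds for $\check r$. Both signals are thus admissible, with prediction rate 0.

Finally, $|D_s(u)(n)|\le2|u(n)|$ because $s$ is i.i.d. Choose $\tau$ with $D_s(\tau\delta_0)=\kappa\delta_0\ne0$, and let $t_L$ be the restriction of $\tau F$ to $[-L,L]$. By dominated convergence, the $z$-transform of $D_r(t_L)=FD_s(F^*t_L)$ tends to $\kappa F(\zeta)\ne0$ at every $\zeta\ne0$.

All four memory radii are therefore zero, although $F$ is not a delay.

## 6. CONCLUSION

In this paper, we have studied the filter left undetermined by the separation of non i.i.d. sources. For admissible sources of memory radius at most $\lambda$, and under assumption (A) or (B), this filter is analytic and invertible in $\lambda<|z|<1/\lambda$, and no larger annulus can be guaranteed. For independent sources with finite horizons and no hidden zero, it reduces to a permutation, gains and delays. We have also given a contrast which removes it for white, stationary and mixing sources having these properties in both time directions. The results concern exact laws and global minima; local minima and finite sample behavior are not treated.
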